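# A Plug-and-Play Majorization-Minimization algorithm with a tight stationarity rate for Poisson inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we strengthen the convergence theorem for the Majorized Forward-Backward algorithm of Modrzyk, Etxebeste, Bretin and Maxim. That theorem bounds the length of the steps and asserts that cluster points are stationary. We show that the latter assertion can fail for the Expectation Maximization majorant, and we introduce a majorant that adds a small pseudo-count to each pixel. The objective is unchanged, and the update keeps a closed form and the same cost. For every regularizer with a Lipschitz gradient, and on a range of step sizes twice as large, all cluster points are then stationary. We also obtain an explicit $\mathcal O(1/N)$ bound on the squared Karush-Kuhn-Tucker residual, without a background term or a line search. A lower bound shows that its dependence on the noise level and on the operator is optimal, up to a factor two, in a broad class of separable majorants.

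## I. Introduction

In a linear Poisson inverse problem, an image $x\in\mathbb R^d_+$ is observed through photon counts:

$$y\sim\tfrac1\zeta\,\mathcal P\big(\zeta(Ax+b)\big).\tag{1}$$

Here $A\in\mathbb R_+^{m\times d}$ is the forward operator, $\zeta>0$ is the gain, and $b\ge0$ is a background, which may be zero. The variational approach minimizes $h=f+\lambda g$, where $\lambda>0$, $g$ is a regularizer, and $f$ is the negative log-likelihood (NLL):

$$f(x)=\langle s,x\rangle-\sum_{i:\,y_i>0}y_i\log(Ax+b)_i,\qquad s=A^\top\mathbf 1.\tag{2}$$

We set $f=+\infty$ outside the set $X$ of those $x\ge0$ for which the logarithms are finite. On $X$, the expression (2) has gradient $s-r(x)$, with

$$r_j(x)=\sum_{i:\,y_i>0}\frac{A_{ij}y_i}{(Ax+b)_i}.$$

In general this gradient is not Lipschitz, and the proximal operator of $f$ is not explicit. Modrzyk *et al.* [1] therefore replace $f$ by a majorant $F$ and study the Majorized Forward-Backward iteration

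$$x^{(n+1)}=\operatorname{Prox}_{\tau F(\cdot,x^{(n)})}\big(x^{(n)}-\tau\lambda\nabla g(x^{(n)})\big).\tag{3}$$

Their main theorem assumes that $\nabla g$ is $L$-Lipschitz, that $h$ is bounded below and that $\tau\lambda L<1$. It states that $h(x^{(n)})$ is non-increasing, that $\min_{n\le N}\|x^{(n+1)}-x^{(n)}\|^2=\mathcal O(1/N)$, and that all cluster points are stationary.

Short steps, however, do not imply near-stationarity. A multiplicative update hardly moves a dark pixel, even when brightening it would lower the objective. The relevant quantity is the Karush-Kuhn-Tucker (KKT) residual $\mathcal R(x)=\operatorname{dist}(0,\partial h(x))$, where for $x\in X$

$$\partial h(x)=\{s-r(x)+\lambda\nabla g(x)-\nu:\ \nu\ge0,\ \langle\nu,x\rangle=0\}.\tag{4}$$

Our contributions are as follows:

- We construct separable majorants $F_\theta$, $0<\theta\le1$, of the Poisson NLL, with explicit proximal maps. The Expectation Maximization (EM) majorant used in [1] is the limiting case $\theta=0$.
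- For $F_\theta$ and $\tau\lambda L<2$, we prove that cluster points are stationary, and we bound $\min_{n\le N}\mathcal R(x^{(n)})^2$ explicitly at the rate $1/N$. For the usual neural regularizers, the whole sequence converges and the rate becomes $o(1/N^2)$.
- We show that the EM majorant has no such guarantee. Under the assumptions of [1], its iterates can be positive and bounded and have no stationary cluster point.
- We prove a matching lower bound for a class of separable majorants that contains $F_\theta$, the EM majorant and the separable Bregman majorants.

Section II reviews earlier work. Section III presents the algorithm and the main theorem, and Section IV the two negative results. The proofs are in the Appendix.

## II. Related works

### A. Majorization-Minimization algorithms

**Definition 1.** A *tangent majorant* of $f$ is a family of proper, lower semicontinuous, convex functions $F(\cdot,z)$, indexed by $z\in\operatorname{dom}f$, such that $F(\cdot,z)\ge f$ and $F(z,z)=f(z)$.

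The standard example comes from the EM algorithm [2] and De Pierro's convexity argument [3]. With $\phi(u)=u-1-\log u$, it reads for $x,z>0$

$$F_{\rm EM}(x,z)=f(z)+\langle s-r(z),x-z\rangle+\sum_j z_jr_j(z)\,\phi(x_j/z_j).\tag{5}$$

Its curvature $r_j(z)/z_j$ at the anchor $z$ blows up as $z_j\to0$, even where $f$ is smooth.

Fessler and Hero [4] observed that a positive background can be used to shift the logarithms in (5) away from the boundary. This is the construction closest to ours. Adly *et al.* [5] prove convergence of variable Bregman majorization schemes under the Kurdyka-Łojasiewicz (KŁ) property. They require the constraint set to lie in the interior of the domain of the likelihood, which for the orthant again means a positive background. For convex regularizers, Modrzyk, Bretin and Maxim [6] obtain rates in function values for a different regularized multiplicative update. Their result on convergence of the iterates needs a regularizer that penalizes the boundary.

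### B. Plug-and-Play framework

Gradient-Step denoisers [7] provide an explicit, nonconvex regularizer $g(x)=\|x-N_\sigma(x)\|^2$, where $N_\sigma$ is a neural network. The approach was carried over to Poisson noise in [8] through relative smoothness [9], with a denoiser trained for Burg's geometry. The interest of (3) is that an ordinary Gaussian denoiser suffices, and our method keeps this feature.

Throughout, the majorant is anchored at $x^{(n)}$, as in the theorem of [1]. The implementation displayed there evaluates the EM step at the denoised point instead, and is a different iteration.

### C. Stationarity on the boundary

Bregman methods have spurious fixed points on the boundary and can stall near them [10], [11]. Asymptotic convergence can be recovered under definability assumptions [12]. For continuous-time follow-the-regularized-leader dynamics, Anagnostides *et al.* [13] keep the KKT gap positive by letting a non-convergent trajectory control the gradients of inactive coordinates. Our counterexample uses the same mechanism.

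Proximal gradient methods reach stationary points under local smoothness, at the price of a line search [14]. Explicit steps are available when the curvature is controlled by the gradient. This principle appears in log-smoothness [15], in generalized smoothness for unconstrained problems [16], and in dual preconditioning [17], [18]. We use it to build a global majorant of (2).

## III. Plug-and-Play Majorization-Minimization with pseudo-counts

We assume that $X\ne\emptyset$ and $A^\top y\neq0$, so that $r\ne0$ on $X$. Under (1), every nonzero $y_i$ is at least $1/\zeta$. This is the only property of $\zeta$ that we use, so for arbitrary data $y\ge0$ one may define $1/\zeta$ as the smallest nonzero entry.

The operator enters through a bound $k$ on its *row width*:

$$\sum_jA_{ij}\le k\max_jA_{ij}\quad\text{for all }i.\tag{6}$$

The largest number of nonzero entries in a row is always admissible, but $k$ can be much smaller. A two-dimensional Gaussian blur of standard deviation $1.6$ has $k\approx16$, whatever the size of the image.

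Fix $\theta\in(0,1]$ and define the *pseudo-count* $c=\theta/(\zeta k)$. For $z\in X$, let

$$w_j=(1-\theta)z_j+\frac{c}{\|r(z)\|_\infty},\qquad \mu_j=(1-\theta)z_jr_j(z)+c.\tag{7}$$

In EM, $z_jr_j(z)$ is the share of the data attributed to pixel $j$. The weights $\mu_j$ give every pixel a share of at least $c$. We set

$$F_\theta(x,z)=f(z)+\langle s-r(z),x-z\rangle+\sum_j\mu_j\,\phi\Big(1+\frac{x_j-z_j}{w_j}\Big)\tag{8}$$

if $x\ge0$ and $x>z-w$, and $F_\theta(x,z)=+\infty$ otherwise.

Appendix A shows that $F_\theta$ is a tangent majorant of $f$, and that (3) becomes

$$\begin{cases}q=w-\tau\big(s-r+\mu/w+\lambda\nabla g(x^{(n)})\big),\\[2pt] x^{(n+1)}=\Big[x^{(n)}-w+\tfrac12\big(q+\sqrt{q^2+4\tau\mu}\big)\Big]_+ .\end{cases}\tag{9}$$

The operations are element-wise, and $r,w,\mu$ are evaluated at $x^{(n)}$. Each iteration uses $A$, $A^\top$ and the denoiser once. Pixels may reach zero and leave it again.

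To state the result, write

$$\Delta=h(x^{(0)})-\inf h,\qquad \Delta_n=h(x^{(n)})-h(x^{(n+1)}),$$

$$K_\tau=\frac{(1/\tau+\lambda L)^2}{1/\tau-\lambda L/2},\qquad S_n=\max_j\big[s_j+\lambda\partial_jg(x^{(n)})\big]_+ .$$

**Theorem 1.** *Let $f$ be proper, lower semicontinuous and convex, let $g:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient, and let $h=f+\lambda g$ be bounded below. Let $(x^{(n)})$ be generated by (3) with a tangent majorant $F$, with $x^{(0)}\in\operatorname{dom}f$ and $0<\tau<2/(\lambda L)$. Then:*

1) *The sequence $(h(x^{(n)}))$ is non-increasing and convergent, and $\min_{n\le N}\|x^{(n+1)}-x^{(n)}\|^2=o(1/N)$.*

*Suppose now that $f$ is the Poisson NLL (2) and that $F=F_\theta$ with $0<\theta\le1$. Then:*

2) *Every iteration satisfies*

$$\Big(1-7\sqrt{\Delta_n/c}\Big)\,\mathcal R(x^{(n+1)})\le\sqrt{\big(K_\tau+S_{n+1}^2/c\big)\Delta_n}.\tag{10}$$

*Hence, if $S\ge\max_{1\le n\le N}S_n$ and $N>49\,\zeta k\Delta/\theta$,*

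$$\min_{1\le n\le N}\mathcal R(x^{(n)})^2\le\frac{\big(K_\tau+\zeta kS^2/\theta\big)\,\Delta}{\big(\sqrt N-7\sqrt{\zeta k\Delta/\theta}\,\big)^2}.\tag{11}$$

3) *Every cluster point of $(x^{(n)})$, including those on the boundary of the orthant, is a stationary point of $h$.*

4) *If $(x^{(n)})$ is bounded and $h$ has the KŁ property, then the sequence has finite length and converges to a stationary point $x^*$, and $\min_{n\le N}\mathcal R(x^{(n)})^2=o(1/N^2)$. Each pixel with $s_j-r_j(x^*)+\lambda\partial_jg(x^*)>0$ is exactly zero from some iteration on.*

The numbers $S_n$ are uniformly bounded whenever $\nabla g$ is bounded along the iterates. For instance, $S=1+\lambda$ is valid for a normalized blur when $\|\nabla g\|_\infty\le1$. The bound (11) has no explicit dependence on $d$, $m$ or $\|y\|_1$, and it needs no lower bound on $b$, on $Ax^{(n)}$ or on the pixels.

A Gradient-Step regularizer with softplus or ELU activations is nonnegative and definable in $\mathbb R_{\exp}$. Then $h$ is definable too, so it has the KŁ property [20]. If $s>0$, it is also coercive. The extra hypotheses of part 4) are therefore automatic in this case.

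Part 1) adapts the classical argument for forward-backward splitting, and part 4) relies on [19]. The main new ingredients are the majorant (8) and the inequality (10).

## IV. Worst-case examples

### A. Failure of the EM majorant

The condition $\theta>0$ cannot be removed from Theorem 1.

**Theorem 2.** *Let $d=6$, $A=(1,\dots,1)$, $y=1$, $b=0$ and $\lambda=1$. There is a constant $L_0$ with the following property. For every $\tau>0$, there are a compactly supported $g$ with $L_0$-Lipschitz gradient and a point $x^{(0)}>0$ such that the iterates (3) with $F=F_{\rm EM}$ are positive and bounded, and $\mathcal R\ge1/40$ at every iterate and every cluster point.*

Taking $\tau<1/L_0$ contradicts the third assertion of [1, Theorem 1]. The proof given there refers to the usual forward-backward argument. That argument needs limits of subgradients of $F(\cdot,x^{(n)})$ to be subgradients of $f$, which fails for (5) on the boundary. The first two assertions of that theorem are unaffected.

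Smoothing this example shows that no bound like (11) holds for $F_{\rm EM}$, even with real-analytic regularizers (Appendix C).

### B. A lower bound for separable majorants

**Definition 2.** A tangent majorant is *separable* if each $F(\cdot,z)$ is a sum of convex functions of one pixel. It is *radial* if the gap $F(\cdot,z)-f$ is non-decreasing along every segment from $z$ to a point of $\operatorname{dom}F(\cdot,z)$.

The majorants $F_\theta$ and $F_{\rm EM}$ are radial (Appendix A). So is every Bregman majorant obtained from relative smoothness [9], since its gap is convex, nonnegative and zero at $z$.

**Theorem 3.** *Let $k\ge2$ be an even integer, let $\zeta,S,\Delta,\tau,\lambda,L>0$ and $N\ge1$, and let $0<B<1/\tau+\zeta kS^2/2$. There are an operator $A$ satisfying (6), data $y_i=1/\zeta$ with $b=0$, a convex $g$ with $L$-Lipschitz gradient, and a point $x^{(0)}>0$ such that:*

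1) *$h(x^{(0)})-\inf h\le\Delta$, and $s_j+\lambda\partial_jg\le S$ everywhere, for all $j$.*

2) *For all separable radial tangent majorants, which may depend on $g$ and change at each iteration, the iterates (3) satisfy*

$$\min_{0\le n\le N}\mathcal R(x^{(n)})^2\ge\frac{B\Delta}{N+B/(2\lambda L)}.$$

Combine this with (11) for $\theta=1$. As $N\to\infty$, the best worst-case value of $N\min_{n\le N}\mathcal R(x^{(n)})^2/\Delta$ over this class of majorants lies between

$$\frac1\tau+\frac{\zeta kS^2}{2}\qquad\text{and}\qquad K_\tau+\zeta kS^2 .$$

The terms due to the likelihood agree within a factor two. Moreover, $K_\tau\le8/\tau$ when $\tau\lambda L\le1$, and $\tau K_\tau\to1$ as $\tau\lambda L\to0$.

## V. Discussions

The threshold $2$ on $\tau\lambda L$ cannot be raised. Take $d=m=1$, $A=y=\zeta=k=1$ and $b=0$, so that $F_\theta(\cdot,z)=f$. Let $\lambda g(x)=\frac{\lambda L}2(x-a)^2-(1-1/a)x$ with $a>0$. At the minimizer $a$ of $h$, the iteration map has derivative $(1-\tau\lambda L)/(1+\tau/a^2)$. If $\tau\lambda L>2$ and $a$ is large, this is below $-1$, so a step taken near $a$ increases $h$.

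The choice $\theta=1$ gives the best worst-case bound. Small values keep the update close to that of EM, whose steps are longer on bright pixels, and $\theta=1/2$ loses at most a factor two in the leading term of (11). Our results are theoretical, and we have not compared these choices on images.

Theorem 3 concerns the iteration (3) with radial majorants. It does not cover inertial or over-relaxed schemes, which may have a better dependence on $\zeta k$.

## VI. Conclusion

With the EM majorant, the Majorized Forward-Backward algorithm can stay away from stationarity forever. Adding a pseudo-count to the majorant removes this defect without changing the objective or the cost of an iteration. The resulting algorithm has stationary cluster points for all $\tau\lambda L<2$, and its KKT residual decreases at an explicit rate that is tight among separable radial majorants.

## VII. Appendix

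We write $G=\lambda g$, $\ell=\lambda L$ and $I=\{i:y_i>0\}$. We denote by $\hat f$ the smooth convex function given by (2) on the open set $\Omega=\{x\in\mathbb R^d:(Ax+b)_i>0\text{ for all }i\in I\}$, with no sign constraint on $x$.

### A. Derivation of the majorant and of the updates

Fix $z\in X$, and write $r=r(z)$ and $\bar r=\|r\|_\infty$. Let $\hat F$ be the right-hand side of (8) on $W=\{x\in\mathbb R^d:x>z-w\}$, again with no sign constraint. Set $\tilde r_j=\mu_j/w_j>0$. From (7),

$$r_j\le\tilde r_j\le\bar r.\tag{12}$$

**Lemma 1.** *We have $W\subset\Omega$ and $\hat f\le\hat F$ on $W$. The gap $\hat F-\hat f$ is non-decreasing along each segment from $z$ to a point of $W$. In particular, $F_\theta$ is a separable radial tangent majorant of $f$.*

*Proof.* For $i\in I$, set $\pi_{ij}=A_{ij}w_j/(Az+b)_i$. By the definition of $r$ and by (6),

$$\bar r\ge\frac{y_i\max_jA_{ij}}{(Az+b)_i}\ge\frac{\sum_jA_{ij}}{\zeta k\,(Az+b)_i}.$$

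Therefore

$$\sum_j\pi_{ij}\le1-\theta+c\zeta k=1,\qquad\sum_{i\in I}y_i\pi_{ij}=r_jw_j\le\mu_j .$$

For $x\in W$, put $t_j=(x_j-z_j)/w_j>-1$ and $T_i=\sum_j\pi_{ij}t_j$. Each $T_i$ is a convex combination of $0$ and the $t_j$. Hence $(Ax+b)_i=(1+T_i)(Az+b)_i>0$, and $x\in\Omega$.

If $\psi\ge0$ is convex on $(-1,\infty)$ and $\psi(0)=0$, Jensen's inequality gives

$$\sum_{i\in I}y_i\psi(T_i)\le\sum_j\mu_j\psi(t_j).\tag{13}$$

Since $\langle r,x-z\rangle=\sum_{i\in I} y_iT_i$, we have

$$\hat F(x)-\hat f(x)=\sum_j\mu_j\phi(1+t_j)-\sum_{i\in I}y_i\phi(1+T_i),$$

$$\langle\nabla\hat F(x)-\nabla\hat f(x),x-z\rangle=\sum_j\frac{\mu_jt_j^2}{1+t_j}-\sum_{i\in I}\frac{y_iT_i^2}{1+T_i}.$$

Both are nonnegative, by (13) with $\psi(t)=\phi(1+t)$ and $\psi(t)=t^2/(1+t)$. Finally, $F_\theta(\cdot,z)$ is convex and equals $f(z)$ at $z$. It is lower semicontinuous because $\phi(0^+)=+\infty$. ∎

The same computation with $\theta=0$ and $z>0$ shows that $F_{\rm EM}$ is radial.

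To obtain (9), put $v=x_j-z_j+w_j>0$. The derivative of the objective of (3) in pixel $j$ is

$$s_j-r_j+\tilde r_j-\frac{\mu_j}{v}+\partial_jG(z)+\frac{v-w_j}{\tau}.$$

It vanishes when $v^2-q_jv-\tau\mu_j=0$, which has a single positive root. The problem is convex and one-dimensional, so the constraint $x_j\ge0$ is enforced by taking the positive part.

### B. Proof of Theorem 1

Fix $n$, and write $z=x^{(n)}$, $x^+=x^{(n+1)}$, $\delta=x^+-z$ and $\gamma=1/\tau-\ell/2>0$.

**1)** We have $x^+\in\operatorname{dom}F(\cdot,z)\subset\operatorname{dom}f$, so the iteration is well defined. The vector $p=-\nabla G(z)-\delta/\tau$ is a subgradient of $F(\cdot,z)$ at $x^+$. Define

$$P=F(z,z)-F(x^+,z)+\langle p,\delta\rangle\ge0,\qquad E=F(x^+,z)-f(x^+)\ge0 .$$

Then $f(z)-f(x^+)=P+E+\langle\nabla G(z),\delta\rangle+\|\delta\|^2/\tau$. Adding the descent lemma $G(z)-G(x^+)\ge-\langle\nabla G(z),\delta\rangle-\frac\ell2\|\delta\|^2$ gives

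$$\Delta_n\ge P+E+\gamma\|\delta\|^2.\tag{14}$$

Since $\sum_n\Delta_n\le\Delta$, the squared steps are summable. Any nonnegative summable sequence satisfies $\min_{n\le N}a_n\le\frac2N\sum_{n\ge N/2}a_n=o(1/N)$. This proves 1).

**2)** We use the terms $P$ and $E$ to control the mismatch $e=\nabla\hat F(x^+)-\nabla\hat f(x^+)$. With the notation of Appendix A and $r^+=r(x^+)$, define

$$\alpha_j=\frac{w_j}{w_j+\delta_j},\qquad\beta_j=\frac{r_j^+-r_j+\tilde r_j}{\tilde r_j\alpha_j}.$$

Clearly $\alpha_j>0$. Also $\beta_j>0$: this is immediate if $r_j=0$, and otherwise $r_j^+>0$ and (12) applies. We have $\partial_j\hat F(x^+)=s_j-r_j+\tilde r_j(1-\alpha_j)$, so

$$e_j=r_j^+-r_j+\tilde r_j(1-\alpha_j)=\tilde r_j\alpha_j(\beta_j-1).\tag{15}$$

The subgradient $p$ has the form $\nabla\hat F(x^+)-\nu$, with $\nu\ge0$ and $\langle\nu,x^+\rangle=0$. By (4), $\partial h(x^+)$ contains

$$\xi=s-r^++\nabla G(x^+)-\nu=-e+\nabla G(x^+)-\nabla G(z)-\delta/\tau.\tag{16}$$

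*Step 1: three inequalities.* We claim that

$$P\ge\sum_j\mu_j\phi(\alpha_j),\qquad\sum_j\mu_j\phi(\beta_j)\le E\le\sum_j\mu_j\phi(1/\alpha_j).\tag{17}$$

We use the identity $(1-u)(1/u-1)=\phi(u)+\phi(1/u)$. Since $\tilde r_j\delta_j=\mu_j(1/\alpha_j-1)$ and $-\langle\nu,\delta\rangle=\langle\nu,z\rangle\ge0$,

$$P=\sum_j\mu_j\big[(1-\alpha_j)(1/\alpha_j-1)-\phi(1/\alpha_j)\big]+\langle\nu,z\rangle\ge\sum_j\mu_j\phi(\alpha_j).$$

The upper bound on $E$ follows from $f(x^+)\ge f(z)+\langle s-r,\delta\rangle$.

For the lower bound we follow the usual proof of cocoercivity. Consider the point $\hat x\in W$ given by $\hat x_j=z_j-w_j+w_j/(\alpha_j\beta_j)$. It may have negative entries, which Lemma 1 allows. We have $\hat x_j-x_j^+=(w_j/\alpha_j)(1/\beta_j-1)$ and

$$\hat F(\hat x)=\hat F(x^+)+\langle\nabla\hat F(x^+),\hat x-x^+\rangle+\sum_j\mu_j\phi(1/\beta_j).$$

Lemma 1, the convexity of $\hat f$ and (15) give

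$$0\le\hat F(\hat x)-\hat f(\hat x)\le E+\langle e,\hat x-x^+\rangle+\sum_j\mu_j\phi(1/\beta_j)=E-\sum_j\mu_j\phi(\beta_j).$$

This proves (17).

*Step 2: the ratios are close to one.* Let $\eta=\sqrt{\Delta_n/c}$. If $\eta\ge1/7$, then (10) is trivial, so assume $\eta<1/7$. Put

$$\rho=1-\sqrt2\,\eta,\qquad\eta_1=\sqrt{(P+E)/c}\le\eta.$$

Since $\mu_j\ge c$, (14) and (17) give $\phi(\alpha_j)\le\eta^2$ and $\phi(\beta_j)\le\eta^2$. Now

$$\phi(u)=\int_1^u\frac{t-1}t\,dt,\qquad\phi(1/u)=\int_1^u\frac{t-1}{t^2}\,dt .$$

Thus $\phi(u)\ge(1-u)^2/2$ for $u\le1$, and $\phi(u)\ge\phi(1/u)$ for $u\ge1$. It follows that $\alpha_j,\beta_j\in[\rho,1/\rho]$. On this interval, the same integrals give

$$\phi(1/u)\le\phi(u)/\rho,\qquad(u-1)^2\le2\phi(u)/\rho .$$

The first bound and (17) give $\rho E\le P$, hence $2\rho E\le P+E$. The second then gives $c\|\beta-\mathbf 1\|^2\le2E/\rho\le(P+E)/\rho^2$. By (12) and (15),

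$$\|e\|\le\bar r\,\eta_1/\rho^2.\tag{18}$$

*Step 3: elimination of $\bar r$.* Choose $j$ with $r_j=\bar r$. By (12), $\tilde r_j=\bar r$, so $\alpha_j\beta_j=r_j^+/\bar r$. The first expression in (16) and $\nu\ge0$ give $r_j^+\le S_{n+1}+\|\xi\|$. Hence $\bar r\le(S_{n+1}+\|\xi\|)/\rho^2$.

Combining this with (18) and the second expression in (16),

$$\rho^4\|\xi\|\le(S_{n+1}+\|\xi\|)\,\eta_1+(1/\tau+\ell)\|\delta\|.$$

We have $\rho^4\ge1-4\sqrt2\,\eta\ge1-6\eta$ and $\eta_1\le\eta$. By the Cauchy-Schwarz inequality and (14),

$$(1-7\eta)\|\xi\|\le\frac{S_{n+1}}{\sqrt c}\sqrt{P+E}+\sqrt{K_\tau}\,\sqrt\gamma\,\|\delta\|\le\sqrt{\big(K_\tau+S_{n+1}^2/c\big)\Delta_n}.$$

Since $\mathcal R(x^+)\le\|\xi\|$, this proves (10). Some $n<N$ has $\Delta_n\le\Delta/N$, and applying (10) to it gives (11).

**3)** Let $\xi^{(n+1)}$ denote the vector (16), and let $x^{(n_l)}\to\bar x$. By lower semicontinuity, $h(\bar x)\le h(x^{(0)})$, so $\bar x\in X$. The numbers $S_{n_l}$ are bounded and $\Delta_n\to0$, so the last display gives $\xi^{(n_l)}\to0$.

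Both $r$ and $\nabla G$ are continuous at $\bar x$. The multipliers in (16) therefore converge along the subsequence to $\bar\nu=s-r(\bar x)+\nabla G(\bar x)$. In the limit, $\bar\nu\ge0$ and $\langle\bar\nu,\bar x\rangle=0$. Hence $0\in\partial h(\bar x)$.

**4)** We use the following result [19, Theorem 2.9]. Let $h$ be proper and lower semicontinuous, and suppose that, for some $\gamma,C>0$:

- $\Delta_n\ge\gamma\|x^{(n+1)}-x^{(n)}\|^2$ for all $n$;
- for all $n$, some $\xi^{(n+1)}\in\partial h(x^{(n+1)})$ has norm at most $C\|x^{(n+1)}-x^{(n)}\|$;
- along a subsequence, $x^{(n)}\to x^*$ and $h(x^{(n)})\to h(x^*)$.

If $h$ has the KŁ property at $x^*$, then the sequence has finite length and converges to $x^*$, which is stationary.

The first condition follows from (14). The closure of the set of iterates is a compact subset of the convex set $X$, and so is its convex hull. On this hull $h$ is continuous, which gives the third condition.

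On the same hull, $r$ is Lipschitz and $\|r\|_\infty\le R$ for some $R$. Thus $\tilde r_j\le R$ and $w_j\ge c/R$. Since $\delta\to0$, we have $|1-\alpha_j|=|\delta_j|/(w_j+\delta_j)\le2R|\delta_j|/c$ for large $n$. By (15) and (16), the second condition holds after finitely many iterates are discarded.

The sequence therefore has finite length and converges. The second condition gives $\sum_n\mathcal R(x^{(n)})<\infty$, so $\min_{n\le N}\mathcal R(x^{(n)})=o(1/N)$. Finally, the multipliers converge to $s-r(x^*)+\nabla G(x^*)$. Where this limit is positive, complementarity forces $x_j^{(n)}=0$ for large $n$. ∎

### C. Proof of Theorem 2

We prescribe the iterates and then interpolate a regularizer. We use the Glaeser-Whitney theorem [21] in the following form. Suppose that values $\Phi_n$ and vectors $p^n$ are given at distinct points $x^n$, and that for all $n,n'$

$$\|p^{n'}-p^n\|\le M\|x^{n'}-x^n\|,\qquad|\Phi_{n'}-\Phi_n-\langle p^n,x^{n'}-x^n\rangle|\le M\|x^{n'}-x^n\|^2.\tag{19}$$

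Then there is a function $\Phi$ on the whole space with $\Phi(x^n)=\Phi_n$ and $\nabla\Phi(x^n)=p^n$, whose gradient is $C_0M$-Lipschitz for an absolute constant $C_0$.

Write $x=(u,v)\in\mathbb R^3\times\mathbb R^3$, and let $|\cdot|$ applied to a vector denote the sum of its coordinates. Here $r_j(x)=1/|x|$. By (5), a positive sequence with steps $\delta^n=x^{n+1}-x^n$ is an orbit of (3) if and only if

$$\partial_jh(x^n)=\frac1{|x^n|}\Big(\frac{x_j^n}{x_j^{n+1}}-1\Big)-\frac{\delta_j^n}\tau\quad\text{for all }j,n.\tag{20}$$

The implied constants below depend only on $\tau$.

*Step 1: the orbit.* For $n\ge1$ and $i=1,2,3$, set

$$t_n=n^{1/6},\qquad u^n=(2+\cos t_n,\ 2+\sin t_n,\ 1+1/t_n),$$

$$a_i(u)=\tfrac14+(u_1-2)\cos\tfrac{2\pi i}3+(u_2-2)\sin\tfrac{2\pi i}3,\qquad v_i^n=\exp\Big(-\sum_{l=1}^{n-1}a_i(u^l)\Big).$$

Then $a_i(u^n)=\frac14+\cos(t_n-2\pi i/3)$, so $\min_ia_i(u^n)\le-\frac14$ for every $n$. Comparison with an integral and one integration by parts give

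$$\sum_{l<n}\cos(t_l-\varphi)=6\int_1^{t_n}t^5\cos(t-\varphi)\,dt+\mathcal O(t_n)=\mathcal O(n^{5/6}).$$

Hence $v^n=\mathcal O(e^{-n/8})$. Differentiating $u^n$ with respect to a real variable $n$ shows that its first and second differences are $\mathcal O(t_n^{-5})$ and $\mathcal O(t_n^{-10})$.

*Step 2: the interpolation data.* Let $h_0(u,v)=\sum_iv_i(e^{a_i(u)}-1)/|u|$. Define $p^n$ as the right-hand side of (20) minus $\nabla h_0(x^n)$.

Since $v_i^n/v_i^{n+1}=e^{a_i(u^n)}$, the $v$-components of $p^n$ are $\mathcal O(e^{-n/8})$. Its $u$-components are

$$-\Big(\frac1{|u^n|\,u_j^{n+1}}+\frac1\tau\Big)(u_j^{n+1}-u_j^n)+\mathcal O(e^{-n/8}).$$

The first factor is bounded and changes by $\mathcal O(t_n^{-5})$ at each step. Consequently,

$$\|\delta^n\|+\|p^n\|=\mathcal O(t_n^{-5}),\qquad\|p^{n+1}-p^n\|=\mathcal O(t_n^{-10}).\tag{21}$$

Set $\Phi_n=-\sum_{l\ge n}\langle p^l,\delta^l\rangle$. By (21), $\Phi_n=\mathcal O(t_n^{-4})$.

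*Step 3: verification of (19).* Let $n<n'$, $T=t_{n'}-t_n$ and $D=\|x^{n'}-x^n\|$. The third coordinate gives $D\ge1/t_n-1/t_{n'}$.

Suppose first that $t_{n'}\le2t_n$, so that $T\le2t_n^2D$. Since $t_l^{-5}\le12(t_{l+1}-t_l)$, (21) gives $\sum_{l=n}^{n'-1}\|\delta^l\|=\mathcal O(T)$, and $\|p^l-p^n\|=\mathcal O(t_n^{-5}T)$ for $n\le l\le n'$. Thus $\|p^{n'}-p^n\|=\mathcal O(t_n^{-3}D)$, and

$$\Phi_{n'}-\Phi_n-\langle p^n,x^{n'}-x^n\rangle=\sum_{l=n}^{n'-1}\langle p^l-p^n,\delta^l\rangle=\mathcal O(t_n^{-5}T^2)=\mathcal O(t_n^{-1}D^2).$$

If instead $t_{n'}>2t_n$, then $D\ge1/(2t_n)$. As the orbit is bounded, the two left-hand sides of (19) are $\mathcal O(t_n^{-5})=\mathcal O(t_n^{-4}D)$ and $\mathcal O(t_n^{-4})=\mathcal O(t_n^{-2}D^2)$.

Exchanging $n$ and $n'$ changes the second left-hand side by at most $\|p^{n'}-p^n\|D$. So (19) holds for all $n,n'\ge n_0$, with $M=\mathcal O(1/t_{n_0})$.

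*Step 4: the regularizer.* Let $Q=[1,3]^3\times[0,1]^3$. Choose $n_0$ so large that $C_0M\le1$ and $|\Phi_{n_0}|\le1$, and that $x^n\in Q$ and $\|p^n\|\le1/400$ for all $n\ge n_0$. Let $\Phi$ be the corresponding extension.

Fix, independently of $\tau$, a smooth cutoff $\chi$ equal to $1$ near $Q$ and compactly supported in $\{|u|>1,\ |x|>1\}$. Define

$$g=\chi\,(h_0+\Phi-\hat f).$$

On the support of $\chi$, both $\Phi$ and $\nabla\Phi$ are bounded by absolute constants, and $\nabla\Phi$ is $1$-Lipschitz. Hence $\nabla g$ is $L_0$-Lipschitz, with $L_0$ independent of $\tau$.

Near $Q$ we have $\hat f+g=h_0+\Phi$, so (20) holds for $n\ge n_0$. The algorithm started at $x^{n_0}$ thus follows the prescribed orbit. Since $|u^n|\le8$,

$$\min_i\partial_{v_i}(\hat f+g)(x^n)\le-\frac{1-e^{-1/4}}8+\frac1{400}<-\frac1{40}.$$

By continuity, the bound $-1/40$ also holds at cluster points. By (4), every subgradient at these points has a coordinate at most $-1/40$. ∎

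*Analytic regularizers.* Convolve $g$ with a Gaussian of small variance. The result is real-analytic, and the bounds on $g$, on $\nabla g$ and on its Lipschitz constant are preserved. As the variance tends to zero, the gradients converge uniformly. The EM update is continuous in the current point and in the gradient. So, for any $N$, a small enough variance gives $\mathcal R\ge1/50$ on the first $N$ iterates, with $\Delta$ and $S$ bounded independently of $N$.

### D. Proof of Theorem 3

*Step 1: the instance.* Let $\varepsilon^2=B\Delta/(N+B/(2\ell))$. Take $d=Mk$ pixels, split into $M$ blocks of size $k$, and put $\eta=\varepsilon/\sqrt d$. Choose $M$ so large that

$$2\eta<S,\qquad\frac1\tau+\frac{\zeta k(S-2\eta)^2}2\ge B,\qquad\frac{Nk\eta}B<\frac1{\zeta kS}.\tag{22}$$

Row $i$ of $A$ equals $S-\eta$ on block $i$ and zero elsewhere, and $y_i=1/\zeta$. The point $x^{(0)}=\mathbf 1/(\zeta k(S-\eta))$ satisfies $Ax^{(0)}=y$, so it minimizes $f$.

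Let $p_j=-\eta$ on the first half of each block and $p_j=\eta$ on the second half, so that $\|p\|=\varepsilon$. Define $G(x)=\chi(\langle p,x-x^{(0)}\rangle)$, where $\chi(0)=0$ and

$$\chi'(t)=\min\Big\{1,\Big[1+\frac\ell{\varepsilon^2}\Big(t+\frac{N\varepsilon^2}B\Big)\Big]_+\Big\}.$$

Then $G$ is convex, $\nabla G$ is $\ell$-Lipschitz, and $s_j+\partial_jG\le S$. Moreover, $\inf G=-N\varepsilon^2/B-\varepsilon^2/(2\ell)=-\Delta$. This proves the first claim.

*Step 2: the iterates move slowly.* In a block whose pixels sum to $T$, we have $\partial_j\hat f=S-\eta-1/(\zeta T)$. We show by induction that, for $n\le N$:

- (a) every block sum $T$ of $x^{(n)}$ satisfies $S-2\eta\le1/(\zeta T)\le S$;
- (b) $\|x^{(n)}-x^{(0)}\|_\infty\le nk\eta/B$;
- (c) $\langle p,x^{(n)}-x^{(0)}\rangle\ge-n\varepsilon^2/B$.

These hold for $n=0$. Assume them at $z=x^{(n)}$ with $n<N$, and let $\delta=x^{(n+1)}-z$. By (c), $\nabla G(z)=p$.

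For a set $J$ of pixels, let $\delta_J$ agree with $\delta$ on $J$ and vanish elsewhere. By separability and convexity, the function

$$t\mapsto F(z+t\delta_J,z)+t\langle p,\delta_J\rangle+t^2\|\delta_J\|^2/(2\tau)$$

is finite on $[0,1]$ and minimal at $t=1$. The gap $F-f$ is non-decreasing in $t$, so the minimum remains at $t=1$ when $F$ is replaced by $f$. Differentiating at $t=1$,

$$\langle\nabla\hat f(z+\delta_J)+p,\delta_J\rangle+\|\delta_J\|^2/\tau\le0.\tag{23}$$

For $J=\{j\}$, the convexity of $\hat f$ gives $(\partial_j\hat f(z)+p_j)\delta_j\le-\delta_j^2/\tau$. By (a), it follows that $\delta_j\ge0$ on the first half of each block and $\delta_j\le0$ on the second.

In a given block, let $U$ be the total increase and $V$ the total decrease. Apply (23) to each half, using $\|\delta_J\|^2\ge2U^2/k$ and $\|\delta_J\|^2\ge2V^2/k$ respectively:

$$\frac1{\zeta(T+U)}\ge S-2\eta+\frac{2U}{k\tau},\qquad\frac1{\zeta(T-V)}\le S-\frac{2V}{k\tau}.\tag{24}$$

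If $U=0$ or $V=0$, the corresponding inequality is (a). The new block sum lies in $[T-V,T+U]$, so (a) persists.

Both left-hand sides in (24) are at least $S-2\eta$, and their difference is $\zeta(U+V)$ times their product. Subtracting the two inequalities therefore gives

$$\zeta(S-2\eta)^2(U+V)\le2\eta-\frac{2(U+V)}{k\tau}.$$

By (22), $U+V\le k\eta/B$. This proves (b). Summing over the blocks gives $-\langle p,\delta\rangle\le Mk\eta^2/B=\varepsilon^2/B$, which proves (c).

*Step 3: the residual.* For $n\le N$, (b) and (22) give $x^{(n)}>0$, and (c) gives $\nabla G(x^{(n)})=p$. Hence $\mathcal R(x^{(n)})=\|\nabla\hat f(x^{(n)})+p\|$. The gradient of $\hat f$ is constant on each block, so it is orthogonal to $p$. Therefore $\mathcal R(x^{(n)})\ge\|p\|=\varepsilon$. ∎
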